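# One-pass Tucker decomposition of a noisy tensor: the signal threshold for nearly linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor $\mathcal A$ of fixed order $N\ge3$, side $d$ and bounded Tucker rank is observed with Gaussian noise of known variance $\sigma^2$. The entries are read once, in storage order. For polynomially bounded signal-to-noise ratio, we give an algorithm with $O(d\log^N d)$ bits of memory whose relative error vanishes when $\|\mathcal A\|_F\gg\sigma(d^N\log d)^{1/4}$. It needs no incoherence or symmetry, and it recovers all $N$ factor subspaces when the condition number is bounded. Below a constant multiple of this threshold, no one-pass algorithm with $d^{1+1/(1000N)}$ bits finds a tensor correlated with a random rank-one signal, whatever its running time.

## 1 Accuracy proof for one-pass Tucker decomposition

We observe
$$\mathcal D=\mathcal A+\mathcal E,\qquad \mathcal A=\mathcal C\times_1M^{(1)}\cdots\times_NM^{(N)},$$
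where $M^{(i)}\in\mathbb R^{d_i\times r_i}$ has orthonormal columns and $\mathcal E$ has independent $N(0,\sigma^2)$ entries. The ranks and $\sigma$ are known. Write $d=\max d_i$ and $r=\max r_i$, and let $\lambda_i$ be the $r_i$-th singular value of the unfolding $C_{(i)}$. The entries arrive in *storage order*: the first index runs fastest and the last runs slowest. Constants depend only on $N$ unless stated otherwise, and $d$ is sufficiently large.

For $N=3$, Lee [1, Theorem 3] studies the estimator that multiplies each unfolding by a thin Gaussian matrix. With equal sides and bounded rank, the condition given there for consistency is $\lambda_i\gg\sigma d^2$. A better analysis of that estimator cannot go below $\sigma d^{3/2}$. Indeed, in rank one its sketch has a signal part of size about $\lambda_1$ and a noise part of size about $\sigma d^{3/2}$. The following table compares guarantees for equal sides, bounded rank and bounded condition number.

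| Method | Access to the data | Signal needed, divided by $\sigma$ |
|---|---|---|
| Lee [1], $N=3$ | two passes, small sketches | $d^2$ |
| Streaming Tucker sketch [4] | one pass, small sketches | $d^{N/2}$ |
| Spectral methods [2, 3] | stored tensor or unfoldings | $d^{N/4}$ |
| Theorem 2 below | one pass, nearly linear memory | $(d^N\log d)^{1/4}$ |

The second row follows from error bounds proportional to $\|\mathcal E\|_F$. For symmetric rank-one signals, trace-based methods such as [5] work near the spectral threshold with little memory, but they rely on the symmetry. Theorem 3 will show that the last row is optimal, including its logarithm.

Our method uses Oja's rule [6], whose behaviour on independent, identically distributed samples is well understood [7, 8]. Here the signal is deterministic and may be distributed arbitrarily along the stream. Moreover, all factors and the core must come from the same pass. We borrow three ideas:

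- Growth of the iterate certifies its direction, and large inputs are treated separately (Price and Xun [9]).
- A subspace is enlarged by sampling from the residual [10].
- Imaginary noise cancels the bias caused by Gaussian noise [11].

A different complex-analytic argument for Oja products, in the step size, appears in [12].

Rescale so that $\sigma=1$ in the algorithms and proofs. For a sufficiently small constant $\epsilon>0$, put
$$L=\log d,\qquad \Lambda=\sqrt{d_1\cdots d_NL}+dL,\qquad \eta=\epsilon^2L/\Lambda,\qquad \Delta=100r\Lambda/\epsilon^2 .$$

**Algorithm 1** (Learner, for a stream of vectors in $\mathbb R^p$)

The learner keeps a list of orthonormal *atoms*, initially empty. Let $P$ project onto their orthogonal complement. If $P=0$, only step 2(a) is performed.

1. Open an *epoch*. Set $c=0$ and $h=0$. Draw $w$ uniformly from the unit sphere of the range of $P$, and draw $\tau$ uniformly from $[L,2L]$.
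2. For each new vector $x$:
   - (a) Emit the coefficient $\langle f,x\rangle$ for every current atom $f$.
   - (b) Draw independent $g,g'\sim N(0,I_p)$. Set $u=P(x+g)$ and $v=P(x-g+\mathrm i\sqrt2\,g')$. Add $\|u\|^2-2\operatorname{tr}P$ to $c$.
   - (c) If $\|u\|>100\sqrt d$, the step is *heavy*. Replace $h$ by $u$ with probability $\|u\|^2/Z$, where $Z$ is the sum of $\|u\|^2$ over this and the earlier heavy steps of the epoch.
   - (d) Otherwise the step is *light*. If $\|w\|^2<e^\tau$, set $w\leftarrow w+\eta v(v^Tw)$, with no complex conjugation.
   - (e) If $c\ge\Delta$, *close* the epoch. Archive $Px$. Extend the atoms by Gram–Schmidt so that their span contains $h$, $\operatorname{Re}w$ and $\operatorname{Im}w$. Return to step 1.

**Algorithm 2** (One-pass Tucker decomposition)

*Step A: the pass.* Run $N-1$ learners, with learner $k$ working in $\mathbb R^{d_k}$. An input of learner $k$ has a label $(\alpha;i_{k+1},\dots,i_N)$, where $\alpha=(f_1,\dots,f_{k-1})$ lists one atom of each earlier learner. Learner 1 receives the mode-1 fibers of $\mathcal D$.

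1. For each $\alpha$ and each atom $f$ of learner $k$, keep a buffer of length $d_{k+1}$. Write the coefficient on $f$ of the input $(\alpha;i_{k+1},\dots,i_N)$ in position $i_{k+1}$.
2. Whenever the index $i_{k+1}$ completes a sweep, give each nonempty buffer the label $(\alpha,f;i_{k+2},\dots,i_N)$. If it is full and $k<N-1$, send it to learner $k+1$. Otherwise archive it, padded with zeros. Then clear it.

*Step B: the decomposition.* An archived vector $x$ with label $(f_1,\dots,f_{k-1};i_{k+1},\dots,i_N)$ represents the tensor
$$f_1\otimes\cdots\otimes f_{k-1}\otimes x\otimes e_{i_{k+1}}\otimes\cdots\otimes e_{i_N}.\tag{1}$$
Let $\tilde{\mathcal A}$ be the sum of these tensors. Return the top $r_i$ left singular vectors $\hat M^{(i)}$ of $\tilde A_{(i)}$ and the core $\hat{\mathcal C}=\tilde{\mathcal A}\times_1\hat M^{(1)T}\cdots\times_N\hat M^{(N)T}$.

Write $\hat{\mathcal A}=\hat{\mathcal C}\times_1\hat M^{(1)}\cdots\times_N\hat M^{(N)}$. The angle used in [1] is the smallest principal angle. We control all the principal angles.

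**Definition 1.** For $M,\hat M$ of the same size with orthonormal columns, $\|\sin\Theta(M,\hat M)\|_F=\|(I-\hat M\hat M^T)M\|_F$.

We begin with the standard fact that Step B preserves accuracy.

**Theorem 1.** *If $\|\tilde{\mathcal A}-\mathcal A\|_F\le\rho$, then $\lambda_i\|\sin\Theta(M^{(i)},\hat M^{(i)})\|_F\le2\rho$ for every $i$, and $\|\hat{\mathcal A}-\mathcal A\|_F\le(2N+1)\rho$.*

*Proof.* Let $R_i=I-\hat M^{(i)}\hat M^{(i)T}$. The Eckart–Young theorem gives $\|R_i\tilde A_{(i)}\|_F\le\rho$. Hence
$$\lambda_i\|R_iM^{(i)}\|_F\le\|R_iA_{(i)}\|_F\le2\rho.$$
Telescoping over the modes gives $\|\hat{\mathcal A}-\mathcal A\|_F\le\rho+\sum_i\|R_iA_{(i)}\|_F$. $\square$

The main accuracy result holds for arbitrary dimensions, ranks, cores and factors.

**Theorem 2.** *Let $N\ge2$ and $0<\delta<1$, and put*
$$K=r\log\Big(2+\frac{\|\mathcal A\|_F^2}{\sigma^2\Lambda}\Big)+\log\frac2\delta .$$
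*With probability at least $1-\delta-1/d$, Algorithm 2 satisfies*
$$\|\hat{\mathcal A}-\mathcal A\|_F^2+\sum_{i=1}^N\lambda_i^2\|\sin\Theta(M^{(i)},\hat M^{(i)})\|_F^2\le C\sigma^2\big(rK\Lambda+K^{N-1}d\big).$$
*On the same event, Step A stores $O(K^{N-1}d)$ numbers and takes $O(Kd_1\cdots d_N)$ operations. Step B takes $K^{O(1)}d$ operations.*

*In particular, suppose that $r$ is bounded and $\|\mathcal A\|_F^2\gg\sigma^2\Lambda$ as $d\to\infty$. Then $\|\hat{\mathcal A}-\mathcal A\|_F/\|\mathcal A\|_F\to0$ in probability. All principal angles tend to zero in every mode for which $\|\mathcal A\|_F/\lambda_i$ is bounded.*

*Proof.* We apply Lemma 1 below to the learners in turn.

For a fixed label, (1) is an isometry in $x$. Different labels of the same learner have orthogonal ranges. Condition on the histories of learners $1,\dots,k-1$. By Lemma 1(a) and induction, the inputs of learner $k$ are deterministic signals plus independent standard Gaussian vectors.

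These signals are contractions of $\mathcal A$ in all modes other than $k$, so they lie in the span of $M^{(k)}$. By orthogonality, their total squared norm is at most $\|\mathcal A\|_F^2$, and their number is at most $d_1\cdots d_N/d_k$. Thus Lemma 1 applies. Work on the event that part (b) holds for every learner. Each learner then has $O(K)$ atoms.

Atoms are never removed. By induction on $k$, a buffer that has been written once is therefore written at every later position. Each buffer is consequently archived at most once, and there are $O(K^{N-1})$ buffers.

The inputs and the projectors $P$ split the tensor space orthogonally into three parts: discarded residuals, archived residuals, and written entries of archived buffers. We bound the squared norm of $\tilde{\mathcal A}-\mathcal A$ on each part.

- On the first part it is the discarded signal energy, which is $O(K\Delta)$ by Lemma 1(b).
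- On the second part it is the archived noise energy, which is $O(Kd)$ by Lemma 1(b).
- On the third part, the contribution of each learner is conditionally chi-square with $O(K^{N-1}d)$ degrees of freedom, by Lemma 1(a). It is $O(K^{N-1}d)$ except with probability $e^{-d}$.

A union bound and Theorem 1 give the error estimate.

A learner spends $O(Kd_k)$ operations per input, which gives the cost of Step A. The tensor $\tilde{\mathcal A}$ has $O(K^{N-1})$ rank-one terms. After their factors are orthonormalized, Step B acts on a core of size $K^{O(1)}$. The last assertions follow from $(\log x)^{N-1}/x\to0$. $\square$

**Lemma 1.** *Feed Algorithm 1 the vectors $x_t=s_t+z_t\in\mathbb R^p$, $t\le n$, where $p\le d$ and $pn\le d_1\cdots d_N$. Assume that the $z_t$ are independent standard Gaussians, and that $S=(s_1,\dots,s_n)$ is deterministic, with rank at most $r$ and $\|S\|_F\le\|\mathcal A\|_F$. Let $P_t$ be the projector used at step $t$. The* history *consists of all the $P_tx_t$ and the learner's random choices.*

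*(a) Given the history, the errors $\langle f,z_t\rangle$ of the emitted coefficients are independent standard Gaussians.*

*(b) With probability at least $1-\delta/N-d^{-2}$, at most $CK$ epochs close, and*
$$\sum_{t\text{ not closing}}\|P_ts_t\|^2\le CK\Delta,\qquad\sum_{t\text{ closing}}\|P_tz_t\|^2\le CKd.$$

*Proof.* The projector $P_t$ is determined by the past. We may therefore generate $z_t=P_tz_t'+(I-P_t)z_t''$ from two independent standard Gaussian sequences. The history does not involve $z''$, which proves (a).

For (b), condition on the past at the opening of an epoch. Put $\zeta_t=u_t-Ps_t\sim N(0,2P)$. Let $E_t$ be the sum of $\|Ps_{t'}\|^2$ over the steps $t'\le t$ of the epoch. Call the epoch *regular* if, at each of its steps,
$$\|\zeta_t\|,\ \|Pz_t\|\le5\sqrt d,\qquad |c_t-E_t|\le(E_t+\Delta)/4.$$

If the epoch is continued without closing, $c_t-E_t$ is the sum of an $N(0,8E_t)$ variable and twice a centered chi-square variable with at most $pn$ degrees of freedom. Except with probability $d^{-2N-3}$, its absolute value is at most
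$$C(\sqrt{E_tL}+\sqrt{pnL}+L)\le E_t/4+C\Lambda.$$
The two norm bounds fail with probability at most $2e^{-d}$. By a union bound, all epochs are regular with probability at least $1-d^{-2}$.

In a regular epoch, $E_t\le2\Delta$ before closing and $E_t\ge\Delta/2$ at closing. It only remains to count the epochs.

Define
$$G=I+\frac r\Lambda PSS^TP,\qquad\Psi=\log\det G\ge0.$$
Initially $\Psi\le r\log(1+\|S\|_F^2/\Lambda)\le K$. Adding a unit vector $f$ in the range of $P$ to the span of the atoms multiplies $\det G$ by $f^TG^{-1}f\le1$, by the Schur complement formula.

Let $Q$ project onto the eigenvectors of $G$ in the range of $P$ whose eigenvalues are less than 2. Since $S$ has rank at most $r$,
$$\|QPS\|_F^2\le\Lambda.$$
Call a nonzero vector $f$ in the range of $P$ *useful* if $\|Qf\|^2\le\|f\|^2/2$. Adding a useful vector lowers $\Psi$ by at least $\log(4/3)$.

Condition also on the vectors $u_t$ of the epoch, and suppose that it is regular and closes. We claim that a useful vector is added with probability at least $1/2$. Either the heavy steps or the light steps carry signal energy at least $\Delta/4$.

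In the heavy case, $\|\zeta_t\|\le\|u_t\|/20$ on heavy steps, so $\sum_{\rm heavy}\|u_t\|^2\ge\Delta/5$. The vector $h$ is sampled with probability proportional to $\|u_t\|^2$. Therefore
$$\mathbb E\frac{\|Qh\|^2}{\|h\|^2}=\frac{\sum_{\rm heavy}\|Qu_t\|^2}{\sum_{\rm heavy}\|u_t\|^2}\le\frac{10\Lambda}\Delta+\frac1{200}\le\frac14,$$
and Markov's inequality proves the claim.

In the light case, $\|Ps_t\|\le105\sqrt d$ on light steps. Since $z_t+g_t$ and $z_t-g_t$ are independent, the conditioning does not affect the $v_t$. Apply Lemma 2 below to the light steps, in the range of $P$. Its conclusion makes $\operatorname{Re}w$ or $\operatorname{Im}w$ useful.

At most $k_0=K/\log(4/3)$ epochs can add a useful vector. Let $\mathcal R_k$ be the event that the first $k$ epochs are regular and close, and let $U_k$ count those that add one. The claim gives $\mathbb E[2^{-U_k}1_{\mathcal R_k}]\le(3/4)^k$. Hence $\Pr(\mathcal R_k)\le2^{k_0}(3/4)^k$, which is at most $\delta/N$ for $k\ge CK$. $\square$

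**Lemma 2.** *Let $p,n$ be as in Lemma 1, and let $Q$ be a real orthogonal projector. Suppose that $s_1,\dots,s_n\in\mathbb R^p$ span at most $r$ dimensions and satisfy*
$$\|s_t\|\le105\sqrt d,\qquad\sum_t\|s_t\|^2\ge\Delta/4,\qquad\sum_t\|Qs_t\|^2\le\Lambda.$$
*Let $v_t=s_t+\sqrt2(\xi_t+\mathrm i\xi_t')$ with independent standard Gaussian $\xi_t,\xi_t'$. Independently, let $w_0$ be uniform on the real unit sphere and $\tau$ uniform on $[L,2L]$. Put $w_t=(I+\eta v_tv_t^T)w_{t-1}$. Let $T$ be the first $t$ with $\|w_t\|^2\ge e^\tau$, or $n$ if there is none. With probability at least $1/2$,*
$$\|w_T\|^2\ge e^\tau\quad\text{and}\quad\|Qw_T\|^2\le e^\tau/2.$$

*Proof.* We use $\eta d\le\epsilon^2$, $\eta^2pn\le\epsilon^4L$ and $\eta\Delta=100rL$. With $\Gamma=1+\eta\max_t\|v_t\|^2$, we have
$$\|w_T\|\le e^{\tau/2}\Gamma,\qquad\mathbb E\Gamma^2\le2.\tag{2}$$

*Growth.* Put $\Pi_t=(I+\eta s_ns_n^T)\cdots(I+\eta s_{t+1}s_{t+1}^T)$ and $H=\log\|\Pi_0\|$. The determinant of $\Pi_0$ on the span of the $s_t$ gives
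$$H\ge\frac1r\sum_t\log(1+\eta\|s_t\|^2)\ge\frac{\eta\Delta}{8r}\ge12L.$$
Choose a real unit vector $a$ with $\|\Pi_0^Ta\|=e^H$. No factor shortens a vector, so $\|\Pi_t^Ta\|\le e^H$ for all $t$.

Given the past, $a^T\Pi_tw_t$ is a holomorphic polynomial in $\xi_t+\mathrm i\xi_t'$. Its value at zero is $a^T\Pi_{t-1}w_{t-1}$. The law of this noise is invariant under multiplication by $e^{\mathrm i\varphi}$, and the logarithm of the modulus of a polynomial is subharmonic. Averaging over $\varphi$ shows that
$$Y_t=\log|a^T\Pi_tw_t|$$
is a submartingale. It is integrable, because its positive part is integrable and $\mathbb EY_0\ge H-\frac12\log p-1\ge H-L$.

If the level $e^\tau$ is never reached, then $\Pi_T=I$. Optional stopping and (2) therefore give
$$H-L\le\mathbb EY_T\le L+1+H\Pr(\|w_T\|^2\ge e^\tau).$$
So the level is reached with probability at least $3/4$.

*Direction.* Let $F(w)=\|Qw\|^2-\epsilon\|w\|^2$. Since $\mathbb Ev_tv_t^T=s_ts_t^T$, the expected increment of $F$ given $w_{t-1}=w$ is at most
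$$2\eta\|Qs_t\|\|w\||s_t^Tw|-2\eta\epsilon|s_t^Tw|^2+C\eta^2\big(|s_t^Tw|^2+\|w\|^2\big)\big(\|Qs_t\|^2+p\big).$$
The first term is at most $\eta\epsilon|s_t^Tw|^2+\eta\epsilon^{-1}\|Qs_t\|^2\|w\|^2$. Also $C\eta(\|Qs_t\|^2+p)\le\epsilon$ for small $\epsilon$. Thus the expected increment is at most $b_t\|w\|^2$, where
$$b_t=2\eta\epsilon^{-1}\|Qs_t\|^2+C\eta^2p,\qquad\sum_tb_t\le3\epsilon L.$$

The sequence $(w_t)$ is independent of $\tau$, and $t\le T$ implies $\|w_{t-1}\|^2<e^\tau$. Integrating over $\tau$ gives
$$\mathbb E\big[e^{-\tau}\|w_{t-1}\|^21_{t\le T}\big]\le1/L.$$
Summing the increments up to $T$ and using (2), we obtain
$$\mathbb E\big[e^{-\tau}\|Qw_T\|^2\big]\le e^{-L}+2\epsilon+3\epsilon\le1/8.$$
Hence $\|Qw_T\|^2>e^\tau/2$ has probability at most $1/4$. $\square$

To compare Theorem 2 with a lower bound, we measure memory in bits.

**Definition 2.** A *one-pass algorithm with $s$ bits* receives the mode-1 fibers in storage order and has at most $2^s$ states. The next state is an arbitrary measurable function of the current state, the fiber, its position and a free random tape. The output depends on the final state and the tape.

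This includes algorithms that read one entry at a time.

**Corollary 1.** *Let $N\ge3$ and $d_1=\dots=d_N=d$. Fix $r$, $B$ and $\gamma>0$. There is a constant $C'=C'(N,r,\gamma)$ and a one-pass algorithm with $O_{N,r,B,\gamma}(d\log^Nd)$ bits such that, for large $d$ and*
$$C'(d^N\log d)^{1/4}\le\|\mathcal A\|_F/\sigma\le d^B,$$
*we have $\|\hat{\mathcal A}-\mathcal A\|_F\le\gamma\|\mathcal A\|_F$ with probability at least $1-\gamma$.*

*Proof.* Take $\delta=\gamma/2$, so that $K=O(\log d)$. Round every stored number to a grid of mesh $d^{-B'}$, where $B'$ is a large constant. Store the atoms through the rounded vectors that generated them, and recompute their exact orthonormalization when needed. The thresholds $\tau$ are read from the tape. With probability $1-o(1)$ all stored numbers have size $d^{O(1)}$. The algorithm aborts on overflow. We check that Theorem 2 survives the rounding.

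Before a buffer is passed on, redraw each entry uniformly in its grid cell. This changes the law of a unit-variance Gaussian by $O(d^{-B'})$ in total variation. The inputs of every learner can thus be coupled with exact Gaussian inputs. Rounding $c$, $Z$, $h$ and the archive causes errors at most $d^{O(1)-B'}$.

For the iterate $w$, a light step multiplies the mean square of an existing error by at most $1+C\eta\|Ps_t\|^2+C\eta^2p$. Over a regular epoch, the product of these factors is at most $\exp(C\eta\Delta+CL)=d^{O(r)}$. For large $B'$, the exact and rounded iterates therefore stay within $d^{-2N}$ of each other with probability $1-o(1)$. Their stopping times can then differ only if $e^{\tau/2}$ is within $d^{-2N}$ of some $\|w_t\|$, which has probability $o(1)$.

The claim in Lemma 1 thus holds with probability $1/3$, if usefulness is defined with $2/3$ in place of $1/2$. That claim allowed arbitrary atoms at the opening of the epoch, so rounding errors do not accumulate between epochs. Only the constants in Theorem 2 change. $\square$

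## 2 Lower bound proof for one-pass algorithms

### 2.1 Statement

Dudeja and Hsu [13] prove memory lower bounds for a stream of independent noisy copies of a tensor. Dey [8] shows that a logarithmic loss is intrinsic to Oja's algorithm in the spiked covariance model. Our bound concerns a single tensor and every one-pass algorithm. The fibers cannot be treated as independent samples from a spiked covariance model, because their coefficients also form a rank-one tensor, which an algorithm might exploit.

**Theorem 3.** *For every $N\ge3$ there is $c>0$ with the following property. Let $a^1,\dots,a^N$ be independent and uniform on $\{\pm1\}^d$, and let*
$$\mathcal A=\lambda d^{-N/2}a^1\otimes\cdots\otimes a^N,\qquad0<\lambda\le c\sigma(d^N\log d)^{1/4}.$$
*Suppose that a one-pass algorithm with $d^{1+1/(1000N)}$ bits outputs a nonzero tensor $\hat{\mathcal A}$ and unit vectors $\hat a^1,\dots,\hat a^{N-1}$. Then, in probability as $d\to\infty$,*
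$$\frac{\langle\hat{\mathcal A},\mathcal A\rangle}{\|\hat{\mathcal A}\|_F\|\mathcal A\|_F}\to0,\qquad\frac{\langle\hat a^i,a^i\rangle}{\sqrt d}\to0\quad(i<N).$$

Since $\|\mathcal A\|_F=\lambda$, this matches Corollary 1 up to a constant factor.

The proof shows that information grows at most geometrically, as in the query lower bounds [14, 15]. It also uses a truncation that depends on the hidden signal; compare [16]. The main step shows that, for a streaming algorithm, finitely many terms of the likelihood ratio control all its terms. Related use of a few Fourier levels is made in [17].

### 2.2 Proof of Theorem 3

Fix the random tape; all bounds below are uniform in it. Notation is local to this section. Take $c\le1$ and put
$$q=N-1,\quad b=d^{1/(1000N)},\quad s=bd,\quad m=\lceil d^{0.004}\rceil,\quad\mu=\lambda d^{-N/2},\quad\beta=\mu^4d^N\le c^4\log d.$$

A *slice* consists of the entries with a given last index. Let $\theta=(a^1,\dots,a^q)$ and $\theta_e=a^1_{e_1}\cdots a^q_{e_q}$. Given $\theta$, the slices are independent. The entries $x_e$ of a slice have means $\pm\mu\theta_e$, with one fair sign for the whole slice. Let $\mathbb P$ be the joint law of $\theta$ and the data.

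Under the reference law $\mathbb Q$, let $\theta$ be uniform, and let the entries be independent of $\theta$ and of each other, with law $\frac12N(\mu,1)+\frac12N(-\mu,1)$. Under $\mathbb Q$ the variables $y_e=\tanh(\mu x_e)$ are independent, symmetric and bounded by 1. Since $|y_e|\le\mu|x_e|$, their even moments are at most those of $N(0,2\mu^2)$.

For a set $I$ of entries in one slice and $z\in\mathbb C$, write
$$\ell_I(z)=\prod_{e\in I}(1+z\theta_ey_e)=\sum_{j\ge0}z^jH_{I,j}.$$
Then $d\mathbb P/d\mathbb Q$ is the product over slices $I$ of $(\ell_I(1)+\ell_I(-1))/2$.

Arrange the stream in a forest. The roots are *groups* of $m$ consecutive slices, with the last group possibly shorter. The children of a group are its slices. Each slice is split repeatedly into two nearly equal intervals, down to single fibers. The forest has height at most $N\log_2d$ and at most $d^N$ nodes.

Suppose that the algorithm enters node $I$ in state $w$, and let $W$ be its exit state. For a function $Y$ of $\theta$ and the entries of $I$, define
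$$\|Y\|_{I,w}^2=\mathbb E_{\mathbb Q}\Big[\big|\mathbb E_{\mathbb Q}[Y\mid W,\theta]\big|^2\ \Big|\ \theta\Big].$$
For each $\theta$, $\|\cdot\|_{I,w}$ is a seminorm. If $Y$ is a likelihood ratio, $\|Y-1\|_{I,w}^2$ is the chi-square divergence of the exit state.

For a group, split the sum of the terms $H_{\cdot,2}$ of its slices as $G_1+\dots+G_q+G'$. Here $G_i$ collects the pairs of entries that differ only in index $i$, and $G'$ collects the other pairs.

Put $\alpha_2=1/2$, $\alpha_4=1$, and $\alpha_j=j/8$ for all other $j\ge1$. Lemma 3 will show that, for fixed $j$ and any $I,w$, each of the following fails for at most a fraction $e^{-b^2}$ of the values of $\theta$:
$$\|H_{I,j}\|_{I,w}\le d^{j/1000-\alpha_j}\quad(I\text{ not a group}),\tag{3}$$
$$\|G'\|_{I,w}\le\sqrt{m/d}\quad(I\text{ a group}).\tag{4}$$
Lemma 4 will show that, for every group and entry state,
$$\mathbb E_\theta\exp\Big(\frac d{512m\beta}\|G_i\|_{I,w}^2\Big)\le e^{Cb}.\tag{5}$$

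**Step 1: removing exceptional states.** Let $\omega=2^{-1/(100N)}$. Fix a constant $J\ge4$ with $\sum_{j>J}\omega^j\le1/4$, and put $\delta=d^{-4NJ}$.

Working up from the leaves, call $(I,w)$ *bad for $\theta$* if either of the following holds:

- Inequality (3) fails for some $j\le J$, or, for a group, inequality (4) fails.
- Starting from $w$, the algorithm enters some proper descendant of $I$ in a bad state with $\mathbb Q$-probability greater than $\delta$.

Let $\pi_h$ be the largest $\mathbb Q$-probability, over nodes of height at most $h$, that the node or one of its descendants is entered in a bad state. Under $\mathbb Q$ the states are independent of $\theta$. Markov's inequality therefore gives
$$\pi_h\le Je^{-b^2}+(1+\delta^{-1})m\pi_{h-1},\qquad\pi_{-1}=0.$$
Consequently,
$$\mathbb Q(\text{some node is entered in a bad state})\le e^{-b^2+O(\log^2d)}.\tag{6}$$

We switch the signal off in bad nodes. Set $\tilde\ell_{I,w}=1$ if $(I,w)$ is bad. Otherwise define it as follows, evaluating each child at the state in which that child is entered.

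- For a fiber, $\tilde\ell_{I,w}(z)=\ell_I(z)$.
- For any other node that is not a group, $\tilde\ell_{I,w}(z)$ is the product of the functions of its two children.
- For a group, $\tilde\ell_{I,w}$ is the product over its slices of $(\tilde\ell(1)+\tilde\ell(-1))/2$.

Each switch is decided before the entries that it affects. Hence all these functions have $\mathbb Q$-mean 1 for each $\theta$. The product over groups is the density of a probability law $\tilde{\mathbb P}$. It agrees with $\mathbb P$ on the event that no node is entered in a bad state.

For a node that is not a group, let $\tilde H_{I,j}$ be the coefficient of $z^j$ in $\tilde\ell_{I,w}$. Both $H_{I,j}$ and $\tilde H_{I,j}$ are bounded by $d^{Nj}$. If $(I,w)$ is not bad, they differ with probability at most $\delta$. Thus
$$\|\tilde H_{I,j}-H_{I,j}\|_{I,w}\le2d^{-NJ}\qquad(j\le J).\tag{7}$$

**Step 2: controlling all degrees.** We claim that every node of height $h$ that is not a group satisfies, for all $w$ and $\theta$,
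$$\|\tilde\ell_{I,w}(z)-1\|_{I,w}\le\tfrac12\qquad\text{for }|z|\le\rho_h:=d^{0.11}\omega^h.\tag{8}$$

This is trivial in a bad state. For a fiber, the square of the left side is at most $(1+2|z|^2\mu^2)^d-1=o(1)$, since $N\ge3$.

For the induction step, let $(I,w)$ not be bad, and let $W'$ be the state between the two children. The conditional expectation of $\tilde\ell_{I,w}(z)$ given $(W',W)$ is the product of the conditional expectations for the two children. For $|z|\le\rho_{h-1}$, each factor has conditional second moment at most $5/4$, whatever its entry state. Jensen's inequality gives
$$\|\tilde\ell_{I,w}(z)-1\|_{I,w}^2\le(5/4)^2-1<1.$$
Cauchy's estimate for Hilbert-space-valued polynomials now gives $\|\tilde H_{I,j}\|_{I,w}\le\rho_{h-1}^{-j}$.

For $|z|\le\rho_h$, the degrees above $J$ therefore contribute at most $\sum_{j>J}\omega^j\le1/4$. By (3) and (7), the degrees $1,\dots,J$ contribute at most
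$$\sum_{j=1}^J\big(d^{-0.014j}+2d^{j-NJ}\big)=o(1).$$
This proves (8).

At the height of a slice we have $\rho_h\ge d^{0.1}$. Cauchy's estimate gives $\|\tilde H_{I,j}\|_{I,w}\le d^{-j/10}$ for every $j\ge1$. Use this for $j\ge6$, and use (3) and (7) for $j=2,4$. For a slice entered in a state that is not bad, the variable $X=(\tilde\ell(1)+\tilde\ell(-1))/2-1$ then satisfies
$$\|X-H_{I,2}\|_{I,w}\le3d^{-0.6},\qquad\|X\|_{I,w}\le\varepsilon:=2d^{-0.498}.\tag{9}$$
In a bad state, $X=0$.

**Step 3: one group.** Fix $\theta$ and a group entered in a state that is not bad. Let $W_0,W_1,\dots$ be the states at its slice boundaries, and let $\xi_k=\mathbb E_{\mathbb Q}[X_k\mid W_{k-1},W_k]$. The likelihood ratio of this sequence of states is $\prod_k(1+\xi_k)$.

Under $\mathbb Q$, the $\xi_k$ are martingale differences with conditional variance at most $\varepsilon^2$. In the identity
$$\prod_k(1+\xi_k)-1-\sum_k\xi_k=\sum_k\Big(\prod_{l<k}(1+\xi_l)-1\Big)\xi_k,$$
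the right side thus has second moment at most $m\varepsilon^2((1+\varepsilon^2)^m-1)\le2m^2\varepsilon^4$.

By (9), $\xi_k$ differs in $L^2(\mathbb Q)$ from the conditional expectation of that slice's $H_{\cdot,2}$ by at most $3d^{-0.6}+d^{2N}\sqrt\delta$. The second term accounts for bad entry states of the slice. All these errors sum to at most $d^{-1/2}$. Conditioning on the exit state of the group and using (4), we obtain
$$\|\tilde\ell_{I,w}-1\|_{I,w}^2\le C\Big(\sum_{i=1}^q\|G_i\|_{I,w}^2+\frac md\Big).\tag{10}$$
This also holds in a bad state, where the left side is zero.

**Step 4: the whole stream.** Let $\mathcal K_g$ be the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb Q$, restricted to $\theta$ and the exit states of the first $g$ groups. Use the chain rule and bound each conditional relative entropy by the chi-square divergence (10). Then apply the entropy inequality
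$$\tilde{\mathbb E}F\le\mathcal K_{g-1}+\log\mathbb E_{\mathbb Q}e^F$$
to the exponent in (5). This gives
$$\mathcal K_g\le\mathcal K_{g-1}+\frac{Cm}d\big(\beta(\mathcal K_{g-1}+b)+1\big).$$
There are at most $2d/m$ groups. The final value is therefore at most $be^{C(1+\beta)}\le b^{3/2}$, provided that $c$ is small enough.

Let $V$ be a matrix with $d$ rows and $\|V\|_F=1$, determined by the final state, and fix $i\le q$. Inequality (13) below gives
$$\mathbb Q(\|V^Ta^i\|^2\ge4b^2)\le e^{1/2-b^2}.$$
Let $\mathcal B$ be the union of this event and the event that some group is entered in a bad state. It depends only on $\theta$ and the states at group boundaries. By (6), $\mathbb Q(\mathcal B)\le e^{-b^2/2}$. The data processing inequality gives
$$\tilde{\mathbb P}(\mathcal B)\le\frac{b^{3/2}+\log2}{b^2/2}\to0.$$

It remains to exclude bad states inside groups. Consider a node whose ancestors were all entered in states that are not bad. Condition on $\theta$ and the past at the start of its parent. If the parent is not a group, condition also on the sign of the slice. The likelihood ratio of the node's entry state has $L^2(\mathbb Q)$ norm at most 2. This follows from (8), or from $(1+\varepsilon^2)^m\le4$ when the parent is a group. By Cauchy–Schwarz, that state is bad with $\tilde{\mathbb P}$-probability at most $2\sqrt\delta$. The sum over all nodes tends to zero.

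Thus $\tilde{\mathbb P}$ and $\mathbb P$ differ by $o(1)$ in total variation, and $\|V^Ta^i\|^2/d\le4b^2/d\to0$ with $\mathbb P$-probability tending to one. Taking $V=\hat a^i$ proves the assertion about the vectors. Taking $V=\hat A_{(1)}/\|\hat{\mathcal A}\|_F$ and $i=1$ proves the assertion about the tensor. $\square$

### 2.3 The low-degree estimates

We use three standard inequalities.

- **Hypercontractivity** [21]. A polynomial $F$ of degree $k$ in independent fair signs satisfies $\|F\|_p\le p^{k/2}\|F\|_2$ for $p\ge2$.
- **Hanson–Wright** [20]. If $\Phi$ has zero diagonal, then $\|y^T\Phi y\|_p\le C\mu^2(\sqrt p\|\Phi\|_F+p\|\Phi\|)$ for $p\ge2$.
- **Latała's inequality** [18], combined with decoupling [19]. If a symmetric array $T$ of order $j$ vanishes on repeated indices, and the $g_e$ are independent standard Gaussians, then for $p\ge2$
$$\Big\|\sum T(e_1,\dots,e_j)g_{e_1}\cdots g_{e_j}\Big\|_p\le C_j\sum_{\mathcal P}p^{|\mathcal P|/2}\sup_{\|V_B\|_2\le1}\Big\langle T,\bigotimes_{B\in\mathcal P}V_B\Big\rangle.$$
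Here $\mathcal P$ runs over the partitions of the $j$ positions, and $V_B$ is an array indexed by the positions in $B$.

**Lemma 3.** *For fixed $j$, large $d$, and any $I,w$, each of (3) and (4) fails for at most a fraction $e^{-b^2}$ of the values of $\theta$.*

*Proof.* Expand a real function $Y$ as $\sum_SY_S\theta^S$, where $S$ runs over subsets of the $qd$ coordinates of $\theta$. For $\sum_S\phi(S)^2=1$, put $Y_\phi=\sum_S\phi(S)Y_S$.

Let $p(W)$ be the least even integer that is at least $s+\log(1/\mathbb Q(W))$, where $\mathbb Q(W)$ is the probability of the observed exit state. There are at most $2^s$ states, so $\log(1/\mathbb Q(W))$ exceeds $s+x$ with probability at most $e^{-x}$. Hence $\mathbb Ep(W)^k\le C_ks^k$. Parseval's identity and Hölder's inequality give
$$\mathbb E_\theta\|Y\|_{I,w}^2=\mathbb E_W\sup_\phi\big(\mathbb E_{\mathbb Q}[Y_\phi\mid W]\big)^2\le e^2\,\mathbb E_W\sup_\phi\|Y_\phi\|_{L^{p(W)}(\mathbb Q)}^2.\tag{11}$$

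Suppose that $Y$ has degree at most $k$ in $\theta$. Minkowski's inequality, hypercontractivity with exponent $b^2$, and Markov's inequality show that
$$\|Y\|_{I,w}\le e\,b^k\big(\mathbb E_\theta\|Y\|_{I,w}^2\big)^{1/2}\tag{12}$$
outside a fraction $e^{-b^2}$ of the values of $\theta$.

*Proof of (3).* Take $Y=H_{I,j}$. Define $S(e_1,\dots,e_n)$ by $\theta_{e_1}\cdots\theta_{e_n}=\theta^{S}$. Let $\nu_n(S)$ count the tuples of distinct entries that give $S$. Every index value outside $S$ must occur an even number of times in its mode, so
$$\nu_n(S)\le C_nd^{(qn-|S|)/2}.$$
A nonempty $S$ that occurs has at least two elements, by parity and $q\ge2$. The empty set can occur only when $n\ge4$.

Put $T(e_1,\dots,e_j)=|\phi(S(e_1,\dots,e_j))|$ on distinct entries of $I$, and zero elsewhere. Expanding an even moment shows that $\|Y_\phi\|_p$ is at most $(\sqrt2\mu)^j$ times the $L^p$ norm of the Gaussian polynomial with coefficients $T$.

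In Latała's inequality we may take each $V_B$ nonnegative and supported on tuples of distinct entries. Write $\hat V_B(\theta)=\sum V_B(e_1,\dots,e_n)\theta_{e_1}\cdots\theta_{e_n}$, where $n=|B|$. Dropping distinctness between different blocks only adds nonnegative terms. Therefore
$$\Big\langle T,\bigotimes_BV_B\Big\rangle\le\mathbb E_\theta\Big[\Big(\sum_S|\phi(S)|\theta^S\Big)\prod_B\hat V_B\Big]\le C_j\prod_B\|\hat V_B\|_2\le C_j\prod_B\max_S\nu_{|B|}(S)^{1/2}.$$
The second inequality uses Hölder's inequality and hypercontractivity. The third uses Cauchy–Schwarz for each coefficient of $\hat V_B$.

Recall that $\mu=\beta^{1/4}d^{-(q+1)/4}$. A block of size $n$ contributes $\sqrt p\,\mu^n\max_S\nu_n(S)^{1/2}$, which is at most
$$C_n\sqrt{p/d}\ \beta^{n/4}\times\begin{cases}d^{-n/4},&n\le3,\\ d^{1/2-n/4}\le d^{-n/8},&n\ge4.\end{cases}$$
For $j\ne4$, (11) now gives
$$\big(\mathbb E_\theta\|H_{I,j}\|_{I,w}^2\big)^{1/2}\le C_jb^{j/2}\beta^{j/4}d^{-\alpha_j}.$$

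For $j=4$, treat the coefficient $Y_\emptyset$ separately. Its $L^2(\mathbb Q)$ norm is at most $C\mu^4d^q=C\beta/d$. For the remaining coefficients we may assume $\phi(\emptyset)=0$. The partition with one block then involves only nonempty $S$, so it also contributes the power $d^{-1}$. The same bound follows with $\alpha_4=1$.

Finally, $H_{I,j}$ has degree at most $qj$ in $\theta$, and $eC_jb^{qj+j/2}\beta^{j/4}\le b^{Nj}=d^{j/1000}$ for large $d$. Thus (12) gives (3).

*Proof of (4).* Split the quadratic form $G'_\phi$ according to the set of indices in which the two entries differ. Each resulting matrix is block diagonal, with at most $md^{q-2}$ blocks, each of Frobenius norm $O(1)$. By Hanson–Wright and (11),
$$\big(\mathbb E_\theta\|G'\|_{I,w}^2\big)^{1/2}\le C\mu^2\big(\sqrt{smd^{q-2}}+s\big)\le C\sqrt\beta\,b\,d^{-1/2}.$$
The degree in $\theta$ is at most $2q$. Hence (12) gives $\|G'\|_{I,w}\le b^{2N}d^{-1/2}\le\sqrt{m/d}$. $\square$

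**Lemma 4.** *Inequality (5) holds for every group $I$, entry state $w$ and $i\le q$.*

*Proof.* Write $a=a^i$ and $G_i=\sum_{k<l}a_ka_lB_{kl}$. The $B_{kl}$ are centered and uncorrelated. Each has variance at most $v=4md^{q-1}\mu^4$, and $vd=4m\beta/d$.

Let $\Sigma$ be the covariance matrix of $\mathbb E_{\mathbb Q}[B\mid W]$, extended by zeros to $\mathbb R^d\otimes\mathbb R^d$. Then
$$\|G_i\|_{I,w}^2=(a\otimes a)^T\Sigma(a\otimes a),\qquad0\preceq\Sigma\preceq vI.$$
The matrix of $(G_i)_\phi$ is block diagonal, with at most $md^{q-1}$ blocks of Frobenius norm $O(1)$. By Hanson–Wright, (11) and $s\le md^{q-1}$,
$$\operatorname{tr}\Sigma\le C\mu^4(smd^{q-1}+s^2)\le Cvs.$$

If $0\preceq R\preceq I/4$ and $g$ is standard Gaussian, then $\cosh x\le e^{x^2/2}$ gives
$$\mathbb Ee^{a^TRa}=\mathbb Ee^{\sqrt2g^TR^{1/2}a}\le\det(I-2R)^{-1/2}\le e^{2\operatorname{tr}R}.\tag{13}$$

Put $\kappa=1/(128vd)=d/(512m\beta)$, and let $a'$ be an independent copy of $a$. The decoupling inequality [20, Section 6.1] states that
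$$\mathbb EF\Big(\sum_{k\ne l}a_ka_lx_{kl}\Big)\le\mathbb EF\Big(4\sum_{k\ne l}a_ka'_lx_{kl}\Big)$$
for convex $F$ and vectors $x_{kl}$. Let $\Sigma_2$ be the partial trace of $\Sigma$ over the first factor, so that $\|\Sigma_2\|\le vd$ and $\operatorname{tr}\Sigma_2=\operatorname{tr}\Sigma$. Decouple, and then apply (13) first to $a$ and then to $a'$:
$$\mathbb Ee^{\kappa\|G_i\|_{I,w}^2}\le\mathbb Ee^{16\kappa(a\otimes a')^T\Sigma(a\otimes a')}\le\mathbb Ee^{32\kappa\,a'^T\Sigma_2a'}\le e^{64\kappa\operatorname{tr}\Sigma}\le e^{Cb}.$$
The two applications are valid because $16\kappa vd=1/8$ and $32\kappa vd=1/4$. $\square$

## 3 Some comments and open questions

1. **Ill-conditioned cores.** Suppose that the sides are equal, $N\ge3$, the rank is bounded and $\|\mathcal A\|_F\le\sigma d^{O(1)}$. Then $K=O(\log d)$, and Theorem 2 recovers mode $i$ whenever $\lambda_i\gg\sigma d^{N/4}\log^{3/4}d$. No further bound on the condition number is needed.

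2. **A second pass.** Suppose that the rank is bounded and the first pass is consistent in all modes. In a second pass, compute for each $i$ the mode-$i$ unfolding of $\mathcal D\times_{j\ne i}\hat M^{(j)T}$. With probability tending to one, its signal part has $r_i$-th singular value at least $\lambda_i/2$. Each of its boundedly many noise columns has norm at most the tensor spectral norm of $\mathcal E$, which is $O(\sigma\sqrt d)$. The argument of Theorem 1 then gives subspace error $O(\sigma\sqrt d/\lambda_i)$. This is one step of the iteration studied in [2], where this rate is shown to be minimax for order three.

3. **What remains open.** The algorithm uses the exact noise variance and the storage order. We have not shown that its dependence on the rank or the condition number is optimal. The memory exponent in Theorem 3 is not optimized, and we do not know the largest memory for which the logarithm is necessary.

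## References

1. C. Lee, *Modified proof, new algorithm simulation and ordinal tensor simulation*, research note.
2. A. Zhang and D. Xia, Tensor SVD: statistical and computational limits, *IEEE Trans. Inform. Theory* 64 (2018).
3. Q. Zheng and R. Tomioka, Interpolating convex and non-convex tensor decompositions via the subspace norm, *NeurIPS* 2015.
4. Y. Sun, Y. Guo, C. Luo, J. Tropp and M. Udell, Low-rank Tucker approximation of a tensor from streaming data, arXiv:1904.10951.
5. A. Anandkumar, Y. Deng, R. Ge and H. Mobahi, Homotopy analysis for tensor PCA, *COLT* 2017.
6. E. Oja, Simplified neuron model as a principal component analyzer, *J. Math. Biol.* 15 (1982).
7. P. Jain, C. Jin, S. Kakade, P. Netrapalli and A. Sidford, Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm, arXiv:1602.06929.
8. A. Dey, The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$, arXiv:2607.23914.
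9. E. Price and Z. Xun, Spectral guarantees for adversarial streaming PCA, arXiv:2408.10332.
10. A. Deshpande, L. Rademacher, S. Vempala and G. Wang, Matrix approximation and projective clustering via volume sampling, *Theory of Computing* 2 (2006).
11. L. Stefanski, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models, *Comm. Statist. Theory Methods* 18 (1989).
12. *Nearly optimal online PCA with linear memory*, arXiv:2612.21107.
13. R. Dudeja and D. Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, arXiv:2204.07526.
14. M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC* 2018.
15. P. Kacham and D. Woodruff, Lower bounds on adaptive sensing for matrix recovery, arXiv:2311.17281.
16. M. Khoury, Optimal observation time and query complexity for spherical tensor PCA, arXiv:2612.43030.
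17. E. Chattopadhyay, J. Gaitonde, C. H. Lee, S. Lovett and A. Shetty, Fractional pseudorandom generators from any Fourier level, *CCC* 2021.
18. R. Latała, Estimates of moments and tails of Gaussian chaoses, *Ann. Probab.* 34 (2006).
19. V. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
21. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
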